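# Testing Connectedness of Several Objects: Two Are Easy, Three Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connectedness of one object in an $n\times n$ image can be tested with a number of queries independent of $n$. We ask whether the same holds when the image shows $k$ objects, each in its own color, and all of them must be connected. It holds exactly when $k\le 2$. For two objects we give a 1-sided error test with $O(\varepsilon^{-4}\log\frac1\varepsilon)$ queries. For three or more objects and a fixed $\varepsilon$, every 1-sided error test needs $\Omega(n)$ queries, and every 2-sided error test needs $\Omega(\sqrt{\log n/\log\log n})$. Both lower bounds hold for adaptive tests.

## 1 Introduction

> The puzzle is to lay on water, gas, and electricity, from W, G, and E, to each of the three houses, A, B, and C, without any pipe crossing another.
>
> AMUSEMENTS IN MATHEMATICS
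> *Henry E. Dudeney*

Raskhodnikova [12] showed that a few local checks distinguish a connected black figure from one that is far from connected. The reason is that separate pieces are cheap to link. An image can be far from connected only if it has very many pieces, and then many of them are small enough to inspect.

Most pictures show more than one thing. A segmented image labels each pixel with the object it belongs to, and a basic consistency condition is that every object be in one piece. Running the one-object test on each color does not test this condition, since a path that links two pieces of one object may cut another object in two. In this paper we determine when this interference can be overcome.

### 1.1 The Pixel Model with Several Objects

An *image with $k$ objects* assigns to each pixel of $\{0,\dots,n-1\}^2$ either white or one of $k$ *colors*. An *object* is the set of pixels of one color. Two pixels are adjacent if they share a side, and the *components* of the image are the connected components of its objects. The image is *connected* if each object has at most one component. The white background is unconstrained, so $k=1$ is the property studied in [12]. A *block* is a $2\times2$ square of pixels.

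An image is *$\varepsilon$-far* from connected if it differs from every connected image with $k$ objects in at least $\varepsilon n^2$ pixels. An *$(\varepsilon,q)$-test* reads at most $q$ pixels, possibly adaptively. It accepts connected images and rejects $\varepsilon$-far images, each with probability at least $2/3$. It has *1-sided error* if it never rejects a connected image.

### 1.2 Our Results

Connectedness of $k$ objects is testable with query complexity independent of $n$ if and only if $k\le2$.

For two objects, we show that $p$ components can be linked with $O(n^{3/2}p^{1/4})$ changes. This gives a 1-sided error test with $O(\varepsilon^{-4}\log\frac1\varepsilon)$ queries (theorem 1).

For $k\ge3$ and an absolute constant $\varepsilon>0$, tests with 1-sided error need $\Omega(n)$ queries (theorem 2), and tests with 2-sided error need $\Omega(\sqrt{\log n/\log\log n})$ queries (theorem 3). The obstruction is planarity. Three connected objects can meet at no more than two places. Away from these places, the colors are the residues modulo 3 of an integer height function. Such a function obeys constraints at every scale, and we show how to violate them unnoticed.

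### 1.3 Related Results in Property Testing

The test in [12], modeled on the graph test of Goldreich and Ron [9], makes $O(\varepsilon^{-2}\log^2\frac1\varepsilon)$ queries. Berman, Murzabulatov, Raskhodnikova and Ristache [4] obtain $O(\varepsilon^{-3/2}\sqrt{\log(1/\varepsilon)})$, and [3] approximates the distance to connectedness. These results concern one object, and none depends on $n$. Our linking procedure develops the comb of [12] and the grid of [3]. Our test uses the randomly truncated search of [4], which builds on [2].

The closest work on several colors is by Fischer and Yahalom [7]. They call a coloring of a graph *convex* if every color class is connected, and *quasi-convex* if one color is exempt. They study both notions on trees, and test convexity with $O(k/\varepsilon)$ queries and 1-sided error for every $k$. Our property is quasi-convexity on the grid. Our results also hold for convexity (section 6), so their constant-query bound does not extend from trees to planar graphs. We know of no earlier bounds for testing either property on the grid with several objects.

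### 1.4 Related Results in Combinatorics and Geometry

Completing a partial coloring of the grid to two connected classes is NP-complete [6]. Drawing two connected regions when cells may be subdivided is studied in [8]. Lifting three colors to heights is a classical device for proper colorings of the grid (see [10]). The nested stripes of section 5 are in the spirit of the construction by Burago and Kleiner [5] of densities that are not Jacobians. We also use McShane's extension formula [11].

## 2 Testing Two Objects

Call the colors red and blue. The test looks for three small components, two of which must share a color.

> **TWO-OBJECT TEST $T(\varepsilon)$**
>
> Let $\delta=(\varepsilon/C)^4$, with $C$ from lemma 2, and let $d=\lceil2/\delta\rceil$. If $\delta n^2<12$, read the whole image and decide exactly. Otherwise:
>
> 1. Repeat $\lceil54/\delta\rceil$ times. Pick a uniform pixel and an independent $J\in\{1,\dots,d\}$ with $\Pr[J\ge j]=1/j$. If the pixel is colored, search its component until it is exhausted or $J+1$ of its pixels have been seen.
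> 2. Reject if three distinct components were exhausted. Otherwise accept.

We first link the components of an image with no background. The plan is to enclose the image in red-walled rooms separated by blue streets.

**Lemma 1.** *A red and blue image with no white pixels and $p$ components can be made connected by recoloring $O(n\sqrt p)$ pixels red or blue.*

*Proof.* We may assume $n\ge5$. A *checkerboard* is a block with one red diagonal and one blue diagonal. There are fewer than $p$ checkerboards. To see this, start with the plane graph joining adjacent pixels of equal color, and process the checkerboards one at a time. By the Jordan curve theorem, at least one diagonal of the current block has its ends in different components. Adding that diagonal keeps the graph plane and reduces the number of components.

Mark one pixel in every component and one in every checkerboard.

*Rooms.* Set aside row 0 and column 0. Cut the rest into $O(\sqrt p)$ vertical strips of width between 4 and $O(n/\sqrt p)$. Cut each strip into rectangles of height between 4 and 7, and merge every maximal run of unmarked rectangles in a strip. This gives $O(p)$ *plots*.

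Paint blue row 0, column 0, and the top row and right column of each plot. These pixels are the *streets*. The rest of a plot is its *room*. Paint the boundary of each room, its *wall*, red. If the plot contains a mark, also paint the interior of the room red. We have painted $O(n)$ pixels per strip and $O(n/\sqrt p)$ more per plot, or $O(n\sqrt p)$ in all. From now on we change only painted pixels.

No room contains a checkerboard, since a block of the room that meets the wall contains two adjacent wall pixels. Every component of a room's interior is adjacent to the wall, since otherwise it would be an original component without a mark. Hence the red pixels of each room are connected.

*Doors.* For each blue component $K$ of a room's interior, choose one wall pixel adjacent to $K$ and paint it blue. Call it the *door* $d_K$. Doors are not corners. No two doors are adjacent, because their interior neighbors would then be in the same component. So the blue components of the room are the sets $K\cup\{d_K\}$. The room still has no checkerboard, since each of its blocks that contains a door also contains the door's blue interior neighbor.

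It follows that every other pixel of the room that touches $K\cup\{d_K\}$, along a side or at a corner, is red. Following the outer contour of this set gives a red path between the two wall neighbors of $d_K$. Every red path that used a door can therefore be rerouted, and the red pixels of each room remain connected.

*Bridges.* For every two consecutive rooms in a strip, paint red the street pixel between their facing left corners. For every two consecutive strips, paint red the street pixel in row 1 between their lowest rooms. Now red is connected.

The remaining street pixels are connected too. Each horizontal street reaches the vertical street on its right, each vertical street reaches the top row, and row 0 reaches column 0. Bridges touch rooms only at corners, so every door is adjacent to a blue street pixel. Thus blue is connected. □

To handle white pixels, we fill them in, apply lemma 1, and erase most of the filling.

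**Lemma 2.** *There is a constant $C\ge1$ such that every image with two objects and $p\ge1$ components can be made connected by changing at most $Cn^{3/2}p^{1/4}$ pixels.*

*Proof.* Let $t=\lceil(n/\sqrt p)^{1/2}\rceil$. The *seeds* are the white pixels with both coordinates divisible by $t$. There are $s=O(n^2/t^2)$ of them. Paint them red. Grow a breadth first forest in the grid, whose roots are the seeds and the originally colored pixels. Its depth is at most $2t$. Give each pixel the color of its root.

While some component contains no originally colored pixel, switch its color. Each switch reduces the number of components and keeps every tree monochromatic. At the end there are at most $p$ components. Lemma 1 now gives a connected image $M'$ by changing a set $X$ of $O(n\sqrt p)$ pixels.

Let $S$ consist of the roots, the pixels of $X$, and the neighbors of $X$. Let $M_S$ equal $M'$ on $S$ and be white elsewhere. A component of $M_S$ that avoids the seeds, $X$ and the neighbors of $X$ contains an original component. So $M_S$ has at most $p+s+5|X|$ components.

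From any pixel, walk toward its root until the first pixel of $S$. A walk that starts outside $S$ stops before entering $X$, so each walk is monochromatic in $M'$. Assign the pixel to the component of $M_S$ where its walk ends. Call two components of the same color *neighbors* if they have adjacent assigned pixels. Neighbors can be joined by restoring at most $4t$ pixels to their colors in $M'$.

Since $M'$ is connected, the neighbor graph of each color is connected. Join components along a spanning tree of each graph. The result is connected, and the number of pixels in which it differs from the original is at most
$$s+5|X|+4t(p+s+5|X|)=O(tn\sqrt p+n^2/t)=O(n^{3/2}p^{1/4}).\qquad\square$$

**Theorem 1.** *Connectedness of two objects has a 1-sided error $(\varepsilon,O(\varepsilon^{-4}\log\frac1\varepsilon))$-test.*

*Proof.* Algorithm $T$ never rejects a connected image. By lemma 2, an $\varepsilon$-far image has at least $\delta n^2$ components, of which at least $\delta n^2/2$ have at most $d$ pixels. One round exhausts any given such component $K$ with probability $\frac{|K|}{n^2}\cdot\frac1{|K|}=n^{-2}$. Until three are found, each round finds a new one with probability at least $\delta/2-2/n^2\ge\delta/3$. By Markov's inequality, $T$ fails to reject with probability at most $1/6$.

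A round makes $O(\log d)$ queries in expectation. Stop and accept if the total exceeds six times the resulting bound on its expectation. This adds at most $1/6$ to the error. □

## 3 Three Objects and Height Functions

From now on $k\ge3$, and we identify three of the colors with $\mathbb Z_3$. For adjacent pixels $z,z'$ with colors in $\mathbb Z_3$, let $\omega_M(z,z')\in\{-1,0,1\}$ be congruent to $M(z')-M(z)$. A block is *rainbow* if it shows all three colors.

The sum of $\omega_M$ around a block that is not rainbow is zero. So on a $\mathbb Z_3$-colored rectangle with no rainbow block there is an integer *height function*, congruent to $M$ modulo 3, whose increments are $\omega_M$.

**Lemma 3.** *For every connected image there is a connected image, colored entirely from $\mathbb Z_3$, that agrees with it on all its pixels with colors in $\mathbb Z_3$. The new image has at most two rainbow blocks.*

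*Proof.* Make all other colors white. Then repeatedly give a white pixel the color of a colored neighbor. (If all pixels are white, use a single color.) This preserves connectedness.

Suppose there are three rainbow blocks. Put a vertex in the center of each and join it to one corner of each color. Contracting the three objects exhibits $K_{3,3}$ as a minor of a planar graph, a contradiction. □

Our hard images use only $\mathbb Z_3$ inside a rectangular window, and we count changes only inside the window. To prove that they are far from connected, it thus suffices to compare them with the images produced by lemma 3.

In the other direction, we turn height functions into connected images. Fix a window $W=\{0,\dots,N_1\}\times\{0,\dots,N_2\}$ and a nondecreasing surjection $\rho:\{0,\dots,N_1\}\to\{0,\dots,m\}$. A function $H:W\to\mathbb Z$ is a *terrain* if:

1. its values on each block differ by at most 1;
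2. $H(x,y)=\rho(x)$ on the border of $W$;
3. from every pixel there is a path to the right side along which $H$ never decreases, and a path to the left side along which $H$ never increases.

We surround $W$ with a *frame* that depends only on $W$ and $\rho$. Let $x_t=\min\rho^{-1}(t)$. For $0\le t\le m-3$, draw a path of color $t\bmod3$ as follows. It starts at $(x_t,N_2+1)$, and goes up to row $N_2+m-t$, right to column $N_1+m-t$, down to row $-(m-t)$, left to column $x_{t+3}$, and up to row $-1$. These paths are nested and disjoint. All other pixels outside $W$ are white. After a translation, the picture fits in an $n\times n$ image if $\max(N_1,N_2)+2m<n$.

**Lemma 4.** *If $H$ is a terrain, then $H\bmod3$ together with the frame is a connected image.*

*Proof.* By conditions 2 and 3, $H$ takes values in $\{0,\dots,m\}$, and for each such value $t$ the sets $\{H\ge t\}$ and $\{H\le t\}$ are connected.

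View $W$ as a square complex whose vertices are pixels and whose squares are blocks. By condition 1, the subcomplexes induced by the two sets cover $W$. Their intersection is the subcomplex induced by $\{H=t\}$. Since $W$ is simply connected, the Mayer–Vietoris sequence shows that this intersection is connected. So each level set of $H$ is connected, and the frame joins level $t$ to level $t+3$. □

## 4 A Lower Bound for 1-Sided Error

The hard image is a contour map of three hills beside a slope. Hills are expensive to remove. However, if only a few pixels are prescribed, each hill can be joined to the top of the slope by a causeway that leaves their colors unchanged.

Let $\mu=\lfloor(n-1)/150\rfloor$, $m=3\mu$ and $\ell=6\mu$. Take $W=\{0,\dots,3\ell\}\times\{0,\dots,24\ell\}$. Define three piecewise linear functions, all with slopes in $\{0,\pm\frac12\}$:

- $a(x)$ takes the values $0,m,0,m$ at $x=0,\ell,2\ell,3\ell$;
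- $b(y)$ has period $8\ell$ and takes the values $0,m,m,0$ at $y=0,\ell,7\ell,8\ell$;
- $r(x)=\max(0,(x-2\ell)/2)$.

Set $g(x,y)=\max\{r(x),\min(a(x),b(y))\}$. The image $M$ consists of $\lfloor g\rfloor\bmod3$ on $W$ and the frame for $\rho=\lfloor r\rfloor$.

**Lemma 5.** *For large $n$, the image $M$ differs from every connected image in at least $\ell^2/320$ pixels.*

*Proof.* Suppose an image $M'$ produced by lemma 3 differs from $M$ in fewer pixels of $W$. One of the three periods of $W$ contains no rainbow block of $M'$. Say it is $0\le y\le8\ell$, and let $h'$ be the height function of $M'$ there.

By averaging, choose columns $x_1\in[0,\ell/4]$ and $x_2\in[7\ell/4,2\ell]$, and rows $y_1\in[0,\ell/4]$, $y_2\in[31\ell/4,8\ell]$ and $y_3\in[\ell,7\ell]$, each with at most $\ell/80$ changed pixels. On the boundary of $\Gamma=[x_1,x_2]\times[y_1,y_2]$ we have $g\le\ell/8$. At $z=(\ell,y_3)$ we have $g=\ell/2$.

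Each boundary pixel $z'$ of $\Gamma$ is joined to $z$ by a simple path within these five lines. A changed pixel alters the sum of $\omega$ along the path by at most 4. Hence
$$h'(z)-h'(z')\ge\frac{3\ell}8-4\cdot\frac{5\ell}{80}=\frac\ell8\ge3.$$
Let $t$ be the maximum of $h'$ on the boundary of $\Gamma$. The heights $t+1,t+2,t+3$ all occur inside $\Gamma$. Height is constant along a monochromatic path, so each of the three colors has a component strictly inside $\Gamma$. But some color also occurs on the boundary, so $M'$ is not connected. □

**Lemma 6.** *For every set $Q$ of fewer than $\mu/3$ pixels, some connected image agrees with $M$ on $Q$.*

*Proof.* We keep the frame and construct a terrain congruent to $\lfloor g\rfloor$ on $Q\cap W$. We describe it on the period $0\le y\le8\ell$. The other two periods are treated in the same way. Write $[u]=\min(3,\max(0,u))$.

Slice the valley of $a$ into $\mu$ *layers*
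$$\tau_i(x)=\Big[\tfrac12(\ell-|x-2\ell|)-3i\Big],\qquad 0\le i<\mu.$$
Then $a+\sum_i\tau_i=a^*$, where $a^*(x)=\min(x/2,m)$. Column $x$ *belongs to* layer $i$ if $0<\tau_i(x)<3$. A column belongs to at most one layer.

Split the rows $\ell\le y<7\ell$ into $6\mu$ *groups* of six, with group $j$ starting at row $Y_j=\ell+6j$. A group is *free* if it misses $Q$. An interval of groups is *heavy* if the number of pixels of $Q$ in it exceeds a third of its number of groups. A minimal family of heavy intervals with the same union as all of them covers each group at most twice. So that union has at most $6|Q|<2\mu$ groups. Fix a group $c$ in the middle third that lies in no heavy interval. In particular, $c$ is free.

For layer $i$, let $c+d_i$ be the first group above $c$ that contains a pixel of $Q$ in a column of that layer. Put $d_i=\infty$ if there is none. Sort the layers by $d_i$. If layer $i$ is $j$th in this order, let $u_i$ be the $j$th free group above $c$. There are enough free groups, since at least $2\mu$ groups lie above $c$.

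We claim that $u_i<c+d_i$. If $d_i$ is finite, the interval $[c,c+d_i]$ contains $t\ge j$ pixels of $Q$. It is not heavy, so it has at least $3t$ groups, of which at least $2t-1\ge j$ are free and above $c$. Group $c+d_i$ is not free, and the claim follows. Choose distinct free groups $v_i<c$ symmetrically.

Define
$$\beta_i(y)=\big[\tfrac12(y-Y_{u_i})\big]+\big[\tfrac12(Y_{v_i+1}-y)\big],\qquad G=g+\sum_i\max\{0,\tau_i(x)-\beta_i(y)\}.$$
At a pixel of $Q$, either $\beta_i=3$, or $\beta_i=0$ and $\tau_i\in\{0,3\}$. Thus $G-g$ is a multiple of 3 on $Q$.

It remains to check that $\lfloor G\rfloor$ is a terrain. For $y\le\ell$ and $y\ge7\ell$, and on the left and right sides, $G=g$. This gives condition 2. For $\ell\le y\le7\ell$,
$$G=a^*(x)-\sum_i\min\{\tau_i(x),\beta_i(y)\}.$$
A horizontal step changes at most one of the functions $a^*,\tau_0,\tau_1,\dots$, and a vertical step changes at most one $\beta_i$, in each case by $\frac12$. So $G$ changes by at most $\frac12$ per step, which gives condition 1.

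In every column of the period, $G$ is nondecreasing up to row $Y_c$ and nonincreasing after it. On row $Y_c$ it equals $a^*$, and on the first and last rows it equals $r$. To ascend, move to row $Y_c$ and then right. To descend, move away from row $Y_c$ to the end of the period and then left. This gives condition 3, and lemma 4 applies. □

**Theorem 2.** *There is an $\varepsilon_0>0$ such that, for every $k\ge3$, every 1-sided error $(\varepsilon_0,q)$-test for connectedness of $k$ objects has $q=\Omega(n)$.*

*Proof.* If $q<\mu/3$, then by lemma 6 every execution on $M$ is also an execution on a connected image. So the test always accepts $M$, which is $\Omega(1)$-far from connected by lemma 5. □

## 5 A Lower Bound for 2-Sided Error

We now draw vertical stripes with colors $0,1,2,0,\dots$ at a varying density. If a height function exists, nearby rows must cross nearly the same number of stripes. We perturb the density slightly at each of many scales. In one distribution the perturbations cancel along rows, and in the other they do not. A pair of queries is sensitive to the difference at only one scale.

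Let $N=\lfloor n/3\rfloor$, $W=\{0,\dots,N\}^2$ and $\rho(x)=\lfloor x/2\rfloor$. Set
$$A=2\lceil\log^2n\rceil,\qquad L=\Big\lfloor\frac{\log n}{4\log A}\Big\rfloor,\qquad\eta=\frac1{\sqrt L},\qquad w_j=\lceil n^{1/4}\rceil A^j\quad(0\le j\le L).$$
Then $w_L\le2\sqrt n$. Let $R$ be the largest multiple of $w_L$ not exceeding $N/4$.

> **DISTRIBUTION $\mathcal D_i$, for $0\le i\le L$**
>
> 1. Pick a uniform pixel $z_0\in[N/4,N/2]^2$ and let $Z=z_0+[0,R)^2$. Write $(\bar x,\bar y)=(x,y)-z_0$. Partition $Z$ into $w_0\times w_0$ *cells*.
> 2. For each *level* $j=1,\dots,L$, pick a uniform $s_j\in\{0,\dots,A-1\}$. Partition the plane into a grid of $w_j\times w_j$ *tiles*, one of which has lower left pixel $z_0+(0,s_jw_{j-1})$. Give each tile $T$ a uniform sign $\xi_T$.
> 3. Let $\chi_j=(-1)^{\lfloor\bar x/w_{j-1}\rfloor}$. On a tile $T$ of level $j$, put $\sigma_j=\xi_T\chi_j$ if $j\le i$, and $\sigma_j=\xi_T$ if $j>i$. Define the *density*
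> $$f=\tfrac12+\tfrac14\sin\big(\eta(\sigma_1+\dots+\sigma_L)\big).$$
> 4. In each cell, $f$ is constant. Give the first column of the cell a uniform color from $\mathbb Z_3$. Each later column has the previous color plus 1 with probability $f$, and the previous color otherwise.
> 5. Color $W\setminus Z$ by $\rho(x)\bmod3$, and add the frame.

Each step uses fresh independent randomness. We show that $\mathcal D_0$ is usually far from connected, that $\mathcal D_L$ can be repaired in places a test is unlikely to visit, and that a test cannot tell the two apart.

**Lemma 7.** *There is an $\varepsilon_1>0$ such that an image $M\sim\mathcal D_0$ is $\varepsilon_1$-far from connected with probability at least $0.99-o(1)$.*

*Proof.* Fix $z_0$ and the shifts $s_j$. Regard pixels as unit squares. At each level, pair the tiles contained in $Z$ into vertical dominoes $B=T\cup T'$, with $T$ below $T'$, so that the dominoes cover all but $O(w_LR)$ pixels of $Z$. Let $\varphi_B$ be the distance to the complement of $B$, evaluated at centers of blocks. Summing over the dominoes of all levels, define
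$$\psi=\eta\sum_B(\xi_T-\xi_{T'})\varphi_B.$$

Direct the grid edges rightward and upward. Let $\partial\psi(e)$ be the value of $\psi$ on the block to the left of the directed edge $e$, minus its value on the block to the right. For a $\mathbb Z_3$-coloring $M'$ of $W$, put
$$\Lambda(M')=\sum_e\omega_{M'}(e)\,\partial\psi(e).$$
Regrouping the terms, this is the sum over blocks of $\psi$ times the counterclockwise sum of $\omega_{M'}$. If $M'$ has at most two rainbow blocks, then
$$|\Lambda(M')|\le8\max|\psi|=O(\sqrt L\,w_L)=o(n).\tag{1}$$

We have $|\partial\varphi_B(e)|\le1$, and $\partial\varphi_B(e)=0$ unless both ends of $e$ are in $B$. Hence $|\partial\psi(e)|\le2\sqrt L$ and $\mathbb E\,\partial\psi(e)^2\le2\eta^2L=2$. By Markov's inequality, with probability at least $0.99$,
$$\sum_e\partial\psi(e)^2\le400R^2.\tag{2}$$

Next we estimate $\Lambda(M)$. The $O(n^2/w_0)$ edges between cells contribute $o(n^2)$. Vertical edges inside cells contribute nothing. For a horizontal edge $e$ inside a cell, the mean of $\omega_M(e)$ given the signs is $f$. Therefore $\mathbb E[\omega_M(e)(\xi_T-\xi_{T'})]$ equals $\kappa$ if $e$ is in $T$, and $-\kappa$ if $e$ is in $T'$, where
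$$\kappa=\tfrac14\sin\eta\,\cos^{L-1}\eta\ge\eta/10.$$
On horizontal edges, $\partial\varphi_B$ is nonnegative in $T$ and nonpositive in $T'$, and its absolute values sum to a quarter of the area of $B$. Summing over dominoes and levels gives
$$\mathbb E\Lambda(M)\ge\eta\kappa LR^2/4-o(n^2)\ge R^2/40-o(n^2).$$
Each term of $\Lambda(M)$ is $O(\sqrt L)$ in absolute value and is independent of all but $O(w_L^2)=O(n)$ other terms. So the variance is $O(n^3L)$, and $\Lambda(M)\ge R^2/50$ with probability $1-o(1)$.

Suppose that this bound and (2) hold, and that an image $M'$ produced by lemma 3 differs from $M$ in $t$ pixels of $W$. Then $\omega_M$ and $\omega_{M'}$ differ on at most $4t$ edges, by at most 2 on each. By (1), (2) and the Cauchy–Schwarz inequality,
$$R^2/50-o(n)\le2\sqrt{4t}\cdot20R.$$
Thus $t=\Omega(R^2)=\Omega(n^2)$. □

Let $\Delta=w_0^{2/3}$, and measure distances in the maximum norm. A pixel of $Z$ is *unsafe* if

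- **(a)** it is within $16\Delta$ of a pixel outside its cell, or within $4w_L$ of a pixel outside $Z$; or
- **(b)** for some $j$, it is within $8w_{j-1}$ of a horizontal side of a tile of level $j$.

All other pixels, including those outside $Z$, are *safe*.

**Lemma 8.** *With probability $1-o(1)$, an image $M\sim\mathcal D_L$ agrees with some connected image on all safe pixels.*

*Proof.* Put $f=\frac12$ on $W\setminus Z$, and let $F(x,y)=\sum_{0\le x'<x}f(x',y)$.

In a row of $Z$, consider an interval of length $2w_{j-1}$ whose first coordinate $\bar x$ is a multiple of that length. Since $A$ is even, $\sigma_{j+1},\dots,\sigma_L$ are constant on it, and $\sigma_j$ takes opposite values on its two halves. By induction on $j$, the vector $(\sigma_1,\dots,\sigma_j)$ takes all values in $\{\pm1\}^j$ equally often on the interval. So the sum of $f$ over the interval depends only on $\sigma_{j+1},\dots,\sigma_L$.

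For $j=L$ the sum is half the length, since sine is odd. Hence $|F-x/2|\le w_{L-1}$ everywhere. Also, if rows $y,y'$ of $Z$ meet the same tiles at all levels above $j$, then their values of $F$ agree at the ends of these intervals, so
$$|F(x,y)-F(x,y')|\le w_{j-1}\quad\text{for all }x.$$
Now let $y,y'$ be the rows of two safe pixels of $Z$. Applying this inequality to the highest level that separates them, and using (b), gives
$$|F(x,y)-F(x,y')|\le|y-y'|/8.\tag{3}$$
If no level separates them, the left side is zero.

Lift $M$ to an integer function $h$ on $W$ as follows. Outside $Z$, let $h=\rho(x)$. In a cell, let $h$ depend only on $x$, have increments 0 or 1, and start within 3 of $F$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ we have $|h-F|\le\Delta$ throughout $Z$. Assume this holds.

For $z=(x,y)$ and $z'=(x',y')$, let $D(z,z')=\max(x-x',|y-y'|)$. We claim that
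$$h(z)-h(z')\le D(z,z')\quad\text{for all safe }z,z'\in W.\tag{4}$$
This is immediate if both pixels are outside $Z$ or both are in one cell. Otherwise, let $d$ be their distance. Either $D(z,z')=d$ or $x'-x=d$. So it suffices to bound $h(z)-h(z')$ by $d$ in general, and by 0 when $x'-x=d$.

If exactly one pixel is in $Z$, then $d\ge4w_L$. Since $|h-x/2|\le w_L$ everywhere, $h(z)-h(z')\le(x-x')/2+d/2$, which gives both bounds. If the pixels are in different cells, then $d\ge16\Delta$, and (3) gives
$$h(z)-h(z')\le F(x,y)-F(x',y)+d/4.$$
Both bounds follow from $\frac14\le f\le\frac34$. This proves (4).

Define $H(z)=\min_{z'}\{h(z')+D(z,z')\}$, with the minimum over safe $z'\in W$. By (4), $H=h$ on safe pixels, which include the border of $W$. The triangle inequality for $D$ gives $H(z)-H(z')\le D(z,z')$ for all $z,z'$. Thus $H$ varies by at most 1 on each block and is nondecreasing along each row. It is a terrain, and lemma 4 completes the proof. □

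The next proposition says that a query reveals little about the density of its cell, however far it is from the other queries.

**Proposition 1.** *There is a constant $K\ge1$ with the following property. Prescribe the colors of $t$ pixels in a cell, and let $P(f)$ be the probability of these colors at density $f$. On $[\frac14,\frac34]$, either $P$ vanishes identically or $\ln P$ is $Kt$-Lipschitz.*

*Proof.* Sort the pixels by column. Then $P$ is a constant times at most $t-1$ factors of the form
$$\Pr[\mathrm{Bin}(d,f)\equiv c\ (\mathrm{mod}\ 3)]=\frac13\sum_{\zeta^3=1}\zeta^{-c}(1-f+f\zeta)^d,\qquad d\ge1.$$
For $d=1$, a factor is $0$, $f$ or $1-f$. For $d\ge2$, it is at least $1/16$, since the last two steps produce each residue with at least that probability. For $\zeta\ne1$ we have $|1-f+f\zeta|^2=1-3f(1-f)\le7/16$. So the derivatives of the factors are bounded uniformly in $d$. □

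**Lemma 9.** *Consider a deterministic adaptive algorithm that makes $q\le\sqrt L/(10K)$ queries.*

1. *Its acceptance probabilities under $\mathcal D_0$ and $\mathcal D_L$ differ by at most $0.02$.*
2. *Under $\mathcal D_L$, it queries an unsafe pixel with probability $o(1)$.*

*Proof.* A leaf $\lambda$ of the decision tree prescribes the values of at most $q$ fixed pixels. Given $z_0$, the shifts and the signs, the probability of reaching $\lambda$ is a product over cells, times an indicator for the pixels outside $Z$. Whether this product is zero depends only on $\lambda$ and $z_0$, and we disregard the zero cases.

Changing $\sigma_j$ on a cell changes its density by at most $\eta/2$. By proposition 1:

$(*)$ *If a cell contains $t$ pixels of $\lambda$, then changing $\sigma_j$ changes the logarithm of its factor by at most $K\eta t$.*

*Part 1.* We compare $\mathcal D_{j-1}$ with $\mathcal D_j$. Fix $\lambda$, $z_0$, all shifts, and the signs at levels other than $j$. For a tile $T$ of level $j$, let $q_T^+$ and $q_T^-$ count the pixels of $\lambda$ in $T\cap Z$ with $\chi_j=1$ and $\chi_j=-1$.

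The cells of $T$ with $\chi_j=\pm1$ share one value $\sigma$ of $\sigma_j$. Write the product of their factors as $u_\pm(1+v_\pm\sigma)$. By $(*)$, $|v_\pm|\le K\eta q_T^\pm\le1/10$. After averaging over $\xi_T$, the tile contributes
$$u_+u_-(1+v_+v_-)\ \text{ in }\mathcal D_{j-1},\qquad u_+u_-(1-v_+v_-)\ \text{ in }\mathcal D_j.$$
The logarithms of these two quantities differ by at most $3K^2\eta^2q_T^+q_T^-$.

Let $N_j$ count the pairs of pixels of $\lambda$ in $Z$ that have the same $\lfloor\bar x/w_j\rfloor$ but different $\lfloor\bar x/w_{j-1}\rfloor$. Then $\sum_Tq_T^+q_T^-\le N_j$, and $N_j$ depends only on $\lambda$ and $z_0$. Multiplying over tiles and averaging over everything but $z_0$, we get
$$\Pr_{\mathcal D_j}[\lambda\mid z_0]\ge e^{-3K^2\eta^2N_j}\Pr_{\mathcal D_{j-1}}[\lambda\mid z_0].$$
Each pair is counted at no more than one level, so $\sum_jN_j\le q^2/2$. Hence $\Pr_{\mathcal D_L}[\lambda]\ge e^{-0.015}\Pr_{\mathcal D_0}[\lambda]$ for every leaf, and part 1 follows.

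*Part 2.* Only four answers can occur, so the relevant part of the tree mentions at most $4^q=n^{o(1)}$ pixels. Over the choice of $z_0$, a fixed pixel is unsafe by (a) with probability $O(\Delta/w_0+w_L/n)=O(n^{-1/12})$. A union bound handles (a).

For (b), fix $j$, and condition on $z_0$ and on the shifts and signs of all other levels. Let $\pi(\lambda)$ be the conditional probability of $\lambda$. By $(*)$, conditioning further on any value of $s_j$ gives probability at most $e^{K\eta q}\pi(\lambda)\le2\pi(\lambda)$. At most $17q$ values of $s_j$ make some pixel of $\lambda$ unsafe at level $j$. So the algorithm queries such a pixel with probability at most
$$\sum_\lambda\frac{17q}A\cdot2\pi(\lambda)=\frac{34q}A.$$
The sum over levels is $34qL/A=o(1)$. □

**Theorem 3.** *For every $k\ge3$, every $(\varepsilon_1,q)$-test for connectedness of $k$ objects has $q=\Omega(\sqrt{\log n/\log\log n})$, even with adaptive queries and 2-sided error.*

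*Proof.* Draw an image from $\mathcal D_L$ and replace it with the connected image of lemma 8, or with any connected image if the conclusion of that lemma fails. The test accepts the result with probability at least $2/3$. By lemma 7, it accepts $\mathcal D_0$ with probability at most $1/3+0.01+o(1)$.

If $q\le\sqrt L/(10K)$, then lemmas 8 and 9, applied to each setting of the test's coins, show that these probabilities differ by at most $0.02+o(1)$. This is a contradiction for large $n$. Finally, $L=\Theta(\log n/\log\log n)$. □

## 6 Conclusion and Open Problems

**Images without a background.** All three theorems hold if white is forbidden, so that the objects partition the image. For two objects, lemma 1 then replaces lemma 2, and the test needs only $O(\varepsilon^{-2}\log\frac1\varepsilon)$ queries. For the lower bounds, fill the white pixels outside $W$ once and for all, by growing the paths of the frame as in lemma 3. The proofs are otherwise unchanged.

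**A local property.** Lemma 7 uses only the scarcity of rainbow blocks, and terrains have none. Restricted to the window, the proof of theorem 3 therefore gives the same lower bound for testing that a three-color image has no rainbow block. This property is defined by forbidden $2\times2$ patterns over three letters. Testability of such properties over constant-size alphabets is raised in [1].

**Upper bounds.** We have not determined the query complexity for three objects, and we do not prove any sublinear upper bound for it. Do $\mathrm{polylog}\,n$ queries suffice with 2-sided error, and $n\,\mathrm{polylog}\,n$ with 1-sided error? Does the complexity grow again at four objects? For two objects, we do not know whether the bound in lemma 2 can be lowered to $O(n\sqrt p)$.
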